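\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\usepackage[shortlabels]{enumitem}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\disp}{disp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\half}{half}
\DeclareMathOperator{\comp}{comp}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Recovering Geodesic Distances from the Optimal Number\\ of Noisy Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
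\maketitle

\begin{abstract}
Draw $N$ independent points from a geodesic probability space of diameter one. For each pair, observe a subgaussian variable whose mean is an unknown increasing bilipschitz function of the distance. Assuming a lower mass bound of exponent $d$ and a witness condition, Fefferman, Marty and Ren recover all distances to error $O(\eps|\log\eps|)$ from $N\asymp\eps^{-2d-2}|\log\eps|$ points, and they ask for the optimal sample complexity. We show that for every $d\ge2$ it is the square root of their bound. Under the same hypotheses, $N\asymp\eps^{-d-1}|\log\eps|^{1/2}$ points suffice for error $O(\eps)$, and this many are necessary, even with a known link function and Gaussian noise. The dependence on the failure probability is also sharp.

For $d>3$ the optimal sample size is attained in time $O(N^{2.38})$, and for $d\ge12$ in time $N^{2+o(1)}$. If the measure is Ahlfors regular, it is attained in polynomial time for every $d\ge2$.
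\end{abstract}

\tableofcontents

\section{Introduction}

Let $(\M,\rho,\mu)$ be a geodesic probability space of diameter $1$, let $x_1,\dots,x_N$ be independent samples from $\mu$, and write $\rho_{ij}=\rho(x_i,x_j)$. Neither the space nor the points are visible. The data are one random number $Y_{ij}=Y_{ji}$ for each pair $i\ne j$, with conditional mean $F(\rho_{ij})$ for an unknown function $F$. The task is to estimate all the $\rho_{ij}$ simultaneously. The model includes noisy distance measurements on a manifold \cite{FILN20} and, after a change of sign, soft random geometric graphs \cite{HJM25}.

Fefferman, Marty and Ren \cite[Theorem 1.1]{FMR25} showed that the task can be solved with no Riemannian structure. Their first open question asks for the optimal sample complexity and runtime. We determine the sample complexity in their setting up to a constant factor, and for large $d$ we determine the exponent of the runtime.

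\subsection{Results and Interpretation}

Throughout, we assume the hypotheses of \cite[Theorem 1.1]{FMR25}. The function $F:[0,1]\to\R$ is increasing and $C$-bilipschitz, $|F|\le C_2$, and the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item $\mu(B(x,r))\ge cr^d$ for all $x\in\M$ and $0<r\le1$.
\item If $\rho(x,y)\ge4\eps$, then $\mu\{z:|\rho(x,z)-\rho(y,z)|\ge\rho(x,y)/4\}\ge\kappa$.
\end{enumerate}
\begin{enumerate}[label=(B\arabic*)]
\item Given the sample, the variables $Y_{ij}$, $i<j$, are independent.
\item Given the sample, $E_{ij}:=Y_{ij}-F(\rho_{ij})$ is centered and $\|E_{ij}\|_{\psi_2}\le C_1$.
\end{enumerate}
We call the points $z$ in (A2) \emph{witnesses} for $x,y$. We take $d\ge2$ real, $0<\eps\le2^{-20}$ and $0<\theta\le1/2$. Estimators may use $\eps$, $\theta$ and the constants above, but not $F$. Set
\[
L=\log\frac1{\eps\theta},\qquad N_*=\eps^{-d-1}\sqrt L+\eps^{-d}L .
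\]
The first term of $N_*$ dominates whenever $L\le\eps^{-2}$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $d,c,C,C_1,C_2$. In this notation, \cite{FMR25} obtains error $O(\eps\log\eps^{-1})$ from $N\gtrsim\kappa^{-d}\eps^{-2d-2}L$ points.

\begin{theorem}[Upper bound]\label{thm:main}
There is $K=K(d,c,\kappa,C,C_1,C_2)$ such that, if $N\ge KN_*$, then with probability at least $1-\theta$ all distances $\rho_{ij}$ can be recovered to additive error $O(\eps/\kappa)$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose $100^{d+1}\le N\le8^{-d-2}N_*$. Let $F(s)=s$ and let the $E_{ij}$ be standard Gaussians. For every estimator $\hat\rho$ there is a geodesic probability space of diameter $1$ on which
\[
\Pr\Big(\max_{i,j}|\hat\rho_{ij}-\rho_{ij}|>\eps\Big)>\theta .
\]
The space satisfies (A1) with $c=4^{-d}$, and it satisfies the conclusion of (A2) for \emph{all} pairs $x,y$ with $\kappa=16^{-d}/2$. If $d$ is an integer, it also satisfies (A3) below with $c'=3\cdot4^d$.
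\end{theorem}

Multiplying $\eps$ by a constant changes $N_*$ by a constant factor. So for fixed model constants that admit these examples, the sample complexity is of order $N_*$. Equivalently, at fixed confidence the minimax error is of order
\[
\Big(\frac{\log N}{N^2}\Big)^{1/(2d+2)}.
\]

The estimator behind Theorem \ref{thm:main} searches over permutations. In the following cases it can be made efficient.

\begin{theorem}[Runtime]\label{thm:time}
The conclusion of Theorem \ref{thm:main} can be achieved as follows.
\begin{enumerate}[(a)]
\item If $N\ge K(N_*+\eps^{-4}L)$, in $O(N^{2.38})$ arithmetic operations. If also $d\ge12$ and $\theta\ge1/N$, in $N^{2+o(1)}$ operations.
\item If $N\ge KN_*$, in time polynomial in $N$, provided that the following holds and $K$ is allowed to depend on $c'$.
\begin{enumerate}
\item[(A3)] $\mu(B(x,r))\le c'r^d$ for all $x\in\M$ and $r>0$.
\end{enumerate}
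\end{enumerate}
\end{theorem}

The extra term in (a) is $O(N_*)$ if $d\ge4$, or if $d>3$ and $\theta\ge\eps$. The exponent $2$ cannot be lowered, since there are $\binom N2$ numbers to output.

These results are intended for constant $\kappa$, which is the case for manifolds of bounded geometry \cite[Remark 1.2]{FMR25}. The next one improves \cite[Theorem 1.1]{FMR25} for every $\kappa$.

\begin{theorem}[Few witnesses]\label{thm:kappa}
There is $K=K(d,c,C,C_1,C_2)$ such that, if
\[
N\ge K\big(\kappa^{-d/2}N_*+\kappa^{-2}\eps^{-4}L\big),
\]
then with probability at least $1-\theta$ all distances can be recovered to additive error $O(\eps)$ in time $O(N^3\log\log N)$.
\end{theorem}

\begin{remark}
If (A1) holds with an exponent below $2$, it holds with $d=2$, so the upper bounds apply. We do not claim optimality for such exponents.
\end{remark}

\subsection{Methods and Intuition}

\subsubsection{Where the Rate Comes From}
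A ball of radius $\eps$ contains at least about $m=N\eps^d$ sample points. The average of the $m^2$ observations between two such balls has noise of order $1/m$. All these averages are accurate to $\eps$ once $m\gtrsim\eps^{-1}\sqrt L$, which gives the main term of $N_*$. The difficulty is to find the balls. They are so small that the average between a ball and a single point has noise about $\sqrt\eps$, far above the required accuracy.

\subsubsection{Pairing the Witnesses}
Fix a set $Z$ of sample points, and let $f_i=(F(\rho_{iz}))_{z\in Z}$ and $Y_i=(Y_{iz})_{z\in Z}$. By (A2), the normalized norm $\|f_i-f_j\|$ is comparable to $\rho_{ij}$ above scale $\eps$. However, $\|Y_i-Y_j\|^2$ is biased by the unknown noise variances. In \cite{FMR25} this bias is avoided by taking inner products with a third point, at the price of a quadratic gap between the inner and outer radii of the clusters.

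We instead use $\langle Y_i-Y_j,P(Y_i-Y_j)\rangle$, where $P$ is a doubly stochastic matrix on $Z$ with zero diagonal. The zero diagonal removes the variances. Suppose that $P$ moves points by $O(\eps)$ in mean square. Since every $f_i-f_j$ is Lipschitz in $z$, the remaining bias is $O(\eps^2)$ for \emph{every} pair $i,j$. An average guarantee on the witnesses thus becomes a uniform guarantee on all other points.

To find $P$ we minimize a transport cost, to which the noise magnitudes contribute the same amount for every doubly stochastic matrix. When $d>3$ it is enough to solve an assignment problem. When $2\le d\le3$, each witness has to be paired with many others.

\subsubsection{Hiding a Perturbation}
Changing a length metric on a small set usually changes the lengths of many long geodesics, which makes the change easy to detect. For the lower bound we attach small vertical fins to a flat torus and vary the cost of horizontal motion in each fin. A shortest path that leaves a fin can always descend vertically. Only distances within one fin are therefore affected, so only about $m^2$ observations carry information about it.

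\subsection{Comparison with Previous Methods}

Table \ref{tab} lists the closest results.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Paper & Space & Samples & $F$ & Polynomial time\\
\midrule
\cite{HJM25} & Riemannian & $\widetilde O(\eps^{-d-2})$ & known & yes\\
\cite{HJM26a} & Riemannian & $\widetilde O(\eps^{-(d+5)/2})$ & unknown & yes\\
\cite{FMR25} & geodesic, (A1), (A2) & $\widetilde O(\eps^{-2d-2})$ & unknown & yes\\
\cite{HJM26b} & (A1) & $\widetilde O(\eps^{-d-2})$ & known & for fixed $\eps$\\
This paper & geodesic, (A1), (A2) & $\Theta(\eps^{-d-1}|\log\eps|^{1/2})$ & unknown & if $d>3$ or (A3)\\
\bottomrule
\end{tabular}
\caption{Sample sizes for uniform error $O(\eps)$, with $\kappa$ and $\theta$ fixed.}\label{tab}
\end{table}

Outside the Riemannian setting, the best earlier bound is that of Huang, Jiradilok and Mossel \cite{HJM26b}. It uses exhaustive search, and they note that it extends to unknown $F$ with a logarithmic loss. Their matching lower bound uses a large equilateral space, where each pair has few witnesses. Theorem \ref{thm:main} shows that (A2) saves a full power of $\eps$.

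For Riemannian manifolds of bounded curvature and $d>3$, the bound of \cite{HJM26a} is smaller than ours, and \cite{FMR25} announces further gains under more smoothness. Theorem \ref{thm:lower} shows that such gains are impossible under (A1)--(A3), where even the volumetric scale $N^{-1/d}$ is out of reach. The overview in \cite{HJM26a} points out that averaging between two ideal clusters gives the exponent $1/(d+1)$. Our contribution is to construct such clusters from (A1)--(A2) alone and to prove that the resulting rate is optimal.

Several ingredients have precedents. The invariance of doubly stochastic scaling and of optimal assignment under heteroskedastic noise is due to \cite{LCK20} and \cite{LKL25}; the latter obtains average-error bounds for Euclidean distances. The convex program in Lemma \ref{lem:convex} is a variant of the Peng--Wei relaxation of $k$-means \cite{PW07,GV18}. Proposition \ref{prop:few} localizes and iterates the statistic of \cite{ZLZ17,FMR25}. Rulers built from ordinal midpoints appear in \cite{LG15,FMR25}, and ours avoids the logarithmic loss by adapting the left and right splits that \cite[Section 4]{FMR25} uses for observer regions. The fins are in the spirit of the fact that boundary distances need not determine a Finsler norm in every direction \cite{dHILS19}.

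\subsection{Outline of the Paper}
Section \ref{sec:prelim} collects probabilistic tools. Section \ref{sec:upper} proves Theorems \ref{thm:main}, \ref{thm:time} and \ref{thm:kappa}, and Section \ref{sec:lower} proves Theorem \ref{thm:lower}. Section \ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Probability}

We write $\|\xi\|_{\psi_2}=\inf\{s>0:\E e^{\xi^2/s^2}\le2\}$.

\begin{theorem}[Hoeffding and Hanson--Wright; {\cite[Theorems 2.6.3 and 6.2.1]{Ver18}}]\label{thm:conc}
Let $\xi$ have independent centered coordinates of $\psi_2$-norm at most $2C_1$. Fix a vector $v$, a matrix $Q$ with zero diagonal, and $u>0$. Each of the following holds with probability at least $1-2e^{-u}$:
\[
|v^\top\xi|\lesssim|v|_2\sqrt u,\qquad |\xi^\top Q\xi|\lesssim\|Q\|_F\sqrt u+\|Q\|_{\op}\,u .
\]
\end{theorem}

Put $\Lambda=\log(N/\theta)$. Call an event \emph{typical} if it fails with probability at most $\theta/N^2$. An intersection of at most $N^3$ events, each failing with probability at most $2e^{-5\Lambda}$, is typical. Estimates on the noise are made conditionally on the sample. Each of our algorithms relies on $O(\log\eps^{-1})$ typical events. As $N\ge K/\eps$, they all hold with probability at least $1-\theta$.

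We may assume $\kappa\ge c\eps^d$, because every point of $B(y,\eps)$ is a witness in (A2). We may also replace $L$ by $\Lambda$ in the hypotheses of the upper bounds. Indeed, each hypothesis says that $N=s(\alpha\sqrt L+\beta L)$ with $s\ge K$ and $1\le\alpha,\beta\le\eps^{-O(1)}$. Then $\Lambda\lesssim(1+\log s)L$, so
\[
N\gtrsim\frac{s}{1+\log s}\,(\alpha\sqrt\Lambda+\beta\Lambda),
\]
and the prefactor tends to infinity with $K$. Below, $K$ denotes a sufficiently large constant.

\subsection{Sampling Bounds}

For $0<r\le1$, fix a maximal $r/2$-separated subset of $\M$. It is finite by (A1). Its Voronoi cells, with ties broken in a fixed order, will be called \emph{$r$-cells}. Each has diameter at most $r$ and contains an open ball of radius $r/4$. The cells are used only in the analysis. We say that an index $i$ lies in a cell if $x_i$ does.

For an index set $U$ and $i\notin U$, regard $f_i=(F(\rho_{iz}))_{z\in U}$, $Y_i=(Y_{iz})_{z\in U}$ and $E_i=Y_i-f_i$ as vectors in $\R^U$. We use the inner product $\langle v,w\rangle_U=|U|^{-1}\sum_{z\in U}v_zw_z$ and its norm $\|\cdot\|_U$. Note that $\|f_i-f_j\|_U\le C\rho_{ij}$.

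\begin{lemma}\label{lem:sample}
Let $U$ be a fixed set of $n$ indices.
\begin{enumerate}[(a)]
\item If $n\ge K(c,d)r^{-d}\Lambda$, then typically every $r$-cell contains at least
\[
m(n,r):=\tfrac12c(r/4)^dn
\]
indices from $U$ and, under (A3), at most $2c'r^dn$.
\item If $n\ge40\Lambda/\kappa$, then typically
\begin{equation}\label{eq:witness}
\rho_{ij}^2\le16\eps^2+32C^2\kappa^{-1}\|f_i-f_j\|_U^2\qquad\text{for all }i,j\notin U .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Each cell has mass at least $c(r/4)^d$, and at most $c'r^d$ under (A3). In particular there are at most $N$ cells, and (a) follows from the Chernoff bound.

For (b), condition on $x_i,x_j$ with $\rho_{ij}\ge4\eps$. Except with probability $e^{-\kappa n/8}\le e^{-5\Lambda}$, at least $\kappa n/2$ indices of $U$ are witnesses for this pair. At each of them $|f_i-f_j|\ge\rho_{ij}/(4C)$. Hence $\|f_i-f_j\|_U^2\ge\kappa\rho_{ij}^2/(32C^2)$.
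\end{proof}

\section{Upper Bounds}\label{sec:upper}

\begin{definition}
An \emph{$(r,R)$-sensor} on an index set $I$ is a symmetric relation $\sim$ such that, for all $i,j\in I$,
\[
\rho_{ij}\le r\ \Longrightarrow\ i\sim j\ \Longrightarrow\ \rho_{ij}\le R .
\]
\end{definition}

All our algorithms reserve a third of the indices and estimate the distances within the remaining set $T$. There are three steps.
\begin{enumerate}
\item Build a sensor on $T$ without using the observations inside $T$.
\item Estimate $F(\rho_{ij})$ for $i,j\in T$ by averaging between clusters.
\item Convert these estimates to distances with a ruler.
\end{enumerate}

\subsection{Constructing Proximity Sensors}

A \emph{stage} consists of a scale $r\in[\eps,1]$ and disjoint index sets $W,Z,I$, fixed in advance, with
\begin{equation}\label{eq:stage}
|W|=|Z|=n\ge K\big(r^{-d-1}\sqrt\Lambda+r^{-d}\Lambda\big).
\end{equation}
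The observations between $W$ and $Z$ select a matrix on $Z$. The observations between $Z$ and $I$ then give a sensor on $I$. We work on the events of Lemma \ref{lem:sample} for $U=W$ and $U=Z$.

Write $m=m(n,r)$, and let $t$ satisfy
\begin{equation}\label{eq:t}
t_0:=\lceil K_0r^{-4}\Lambda/n\rceil\le t\le m/2 .
\end{equation}
Here $K_0$ is a large constant, and $K$ is chosen afterwards. The range is nonempty because \eqref{eq:stage} and $d\ge2$ give $m\gtrsim K$ and $nm\gtrsim K^2r^{-d-2}\Lambda\ge K^2r^{-4}\Lambda$. We also have
\begin{equation}\label{eq:small}
\sqrt{\frac{\Lambda}{nt}}+\frac\Lambda n\le\big(K_0^{-1/2}+K^{-1}\big)r^2 .
\end{equation}

\begin{definition}
A \emph{$t$-averaging matrix} is a symmetric matrix $P\in[0,1/t]^{Z\times Z}$ with zero diagonal and all row sums equal to $1$. Its \emph{displacement} is
\[
\disp(P)=\frac1n\sum_{z,z'\in Z}P_{zz'}\rho_{zz'}^2 .
\]
\end{definition}

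Such a matrix has $\|P\|_{\op}\le1$ and $\|P\|_F^2\le n/t$.

\subsubsection{From an Averaging Matrix to a Sensor}

Set $b=900C^6/\kappa$ and $\Gamma=500C^4/\kappa$.

\begin{proposition}\label{prop:transfer}
Let $P$ be a $t$-averaging matrix computed without the observations between $Z$ and $I$, and suppose that $\disp(P)\le432C^4r^2/\kappa$. For $i,j\in I$, let $D_{ij}=D_{ji}$ be within $r^2$ of
\[
\langle Y_i-Y_j,\,P(Y_i-Y_j)\rangle_Z .
\]
Then typically the relation $D_{ij}\le2br^2$ is an $(r,\Gamma r)$-sensor on $I$.
\end{proposition}

\begin{proof}
Fix $i,j$, and put $g=f_i-f_j$ and $\xi=E_i-E_j$. Since $P$ is symmetric with unit row sums,
\[
\langle g,Pg\rangle_Z=\|g\|_Z^2-\frac1{2n}\sum_{z,z'}P_{zz'}(g_z-g_{z'})^2 .
\]
The triangle inequality gives $|g_z-g_{z'}|\le2C\rho_{zz'}$. So the subtracted term is at most $2C^2\disp(P)\le864C^6r^2/\kappa$.

Condition on the sample and on $P$. By Theorem \ref{thm:conc} with $u=5\Lambda$, typically all pairs satisfy
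\[
|2\langle Pg,\xi\rangle_Z|+|\langle\xi,P\xi\rangle_Z|\lesssim\|g\|_Z\sqrt{\frac\Lambda n}+\sqrt{\frac\Lambda{nt}}+\frac\Lambda n .
\]
By the AM--GM inequality and \eqref{eq:small}, the left side is at most $\frac12\|g\|_Z^2+r^2$. Therefore
\[
\tfrac12\|g\|_Z^2-br^2\le D_{ij}\le\tfrac32\|g\|_Z^2+br^2 .
\]
If $\rho_{ij}\le r$, then $\|g\|_Z\le Cr$, so $D_{ij}\le2br^2$. Conversely, $D_{ij}\le2br^2$ gives $\|g\|_Z^2\le6br^2$. Then \eqref{eq:witness} gives $\rho_{ij}^2\le(16+192C^2b/\kappa)r^2\le\Gamma^2r^2$.
\end{proof}

\subsubsection{Choosing the Averaging Matrix}

Let $\Xi$ be the $Z\times Z$ matrix with zero diagonal and off-diagonal entries $\langle E_z,E_{z'}\rangle_W$. Define
\[
S(P)=\frac1n\sum_{z,z'}P_{zz'}\|Y_z-Y_{z'}\|_W^2,\qquad\zeta(P)=\frac2n\tr(P\Xi).
\]
The cost $S$ is observable. Let $\cP$ be a family of $t$-averaging matrices and let $\pi:\cP\to[0,\infty)$ be a penalty. We call $(\cP,\pi)$ \emph{admissible} if
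\begin{enumerate}[(i)]
\item $|\zeta(P)|\le\pi(P)$ for every $P\in\cP$, and
\item some $P^*\in\cP$ is supported on pairs lying in a common $r$-cell and has $\pi(P^*)\le r^2$.
\end{enumerate}

\begin{proposition}\label{prop:select}
Typically the following holds for every admissible $(\cP,\pi)$. If $\hat P$ minimizes $S+\pi$ over $\cP$ up to additive error $r^2$, then $\disp(\hat P)\le432C^4r^2/\kappa$.
\end{proposition}

\begin{proof}
Put $H(P)=n^{-1}\sum_{z,z'}P_{zz'}\|f_z-f_{z'}\|_W^2$ and $V=2n^{-1}\sum_z\|E_z\|_W^2$. Expanding the square and using the row and column sums of $P$,
\[
S(P)=H(P)+V-\zeta(P)+\frac2n\sum_{z,z'}P_{zz'}\langle f_z-f_{z'},E_z-E_{z'}\rangle_W .
\]
By Theorem \ref{thm:conc}, AM--GM and \eqref{eq:small}, typically
\[
2|\langle f_z-f_{z'},E_z-E_{z'}\rangle_W|\le\tfrac12\|f_z-f_{z'}\|_W^2+r^2\qquad\text{for all }z,z'\in Z .
\]
On this event, (i) gives $|S(P)-V-H(P)|\le\frac12H(P)+r^2+\pi(P)$ for all $P\in\cP$. Since $V$ does not depend on $P$,
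\begin{align*}
\tfrac12H(\hat P)-r^2&\le S(\hat P)+\pi(\hat P)-V\\
&\le S(P^*)+\pi(P^*)-V+r^2\le\tfrac32H(P^*)+4r^2 .
\end{align*}
By (ii), $H(P^*)\le C^2r^2$, so $H(\hat P)\le13C^2r^2$. Averaging \eqref{eq:witness}, with $U=W$, against $\hat P$ gives $\disp(\hat P)\le16\eps^2+416C^4r^2/\kappa$.
\end{proof}

We now give two admissible families. The first has so few members that a union bound controls $\zeta$.

\begin{lemma}\label{lem:cycles}
Let $t=t_0$. For each permutation $\sigma$ of $Z$ whose cycles all have length greater than $t$, let $\Pi_\sigma$ be its permutation matrix and put
\[
P_\sigma=\frac1{2t}\sum_{s=1}^t\big(\Pi_\sigma^s+\Pi_\sigma^{-s}\big).
\]
Typically the family of all $P_\sigma$, with the constant penalty $\pi=r^2$, is admissible.
\end{lemma}

\begin{proof}
The indices $z,\sigma z,\dots,\sigma^tz$ are distinct, so $P_\sigma$ is a $t$-averaging matrix. Every $r$-cell contains at least $m>t$ indices of $Z$. A permutation with one cycle for each cell therefore gives (ii).

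For fixed $P$,
\[
\zeta(P)=\frac2{n^2}\sum_{w\in W}\sum_{z,z'\in Z}P_{zz'}E_{zw}E_{z'w}
\]
is a quadratic form in the independent variables $E_{zw}$. Its matrix has zero diagonal, Frobenius norm at most $2/(n\sqrt t)$, and operator norm at most $2/n^2$. There are at most $n!\le e^{n\Lambda}$ permutations. Theorem \ref{thm:conc} with $u=6n\Lambda$ shows that typically
\[
\max_\sigma|\zeta(P_\sigma)|\lesssim\sqrt{\frac\Lambda{nt}}+\frac\Lambda n .
\]
Now (i) follows from \eqref{eq:small}.
\end{proof}

The second family is convex, but it requires a sensor at the next coarser scale.

\begin{lemma}\label{lem:convex}
Assume (A3), let $t=m/2$, and suppose that a $(2r,2\Gamma r)$-sensor on $Z$ is given. Let $\cP$ consist of all $t$-averaging matrices supported on related pairs. Put $\nu(P)=-\lambda_{\min}(P)$ and $\pi(P)=r^2t\,\nu(P)$. Typically $(\cP,\pi)$ is admissible.
\end{lemma}

\begin{proof}
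Note that $\nu(P)\ge0$, since $\tr P=0$. For (ii), let $P^*$ be block diagonal with one block for each $r$-cell. On a cell containing $k\ge m$ indices, its off-diagonal entries are $1/(k-1)\le1/t$. The least eigenvalue of this block is $-1/(k-1)$, so $\pi(P^*)\le r^2$.

We turn to (i). In the rest of this proof, implied constants may also depend on $c'$ and $\Gamma$, but not on $K$. Call two $r$-cells, possibly equal, \emph{adjacent} if their distance is at most $2\Gamma r$. The cells adjacent to a given one lie in a ball of radius $(2\Gamma+3)r$. By (A1) and (A3), there are $O(1)$ of them. Let $\Xi'$ agree with $\Xi$ on pairs of indices in adjacent cells and vanish elsewhere.

Let $U$ be the set of indices of $Z$ in two given cells, so that $|U|\lesssim nr^d$. Let $\Xi_U$ be the corresponding principal submatrix of $\Xi$. For a Euclidean unit vector $v\in\R^U$,
\[
v^\top\Xi_Uv=\frac1n\sum_{w\in W}\sum_{z\ne z'}v_zv_{z'}E_{zw}E_{z'w}.
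\]
This quadratic form in the $E_{zw}$ has zero diagonal, Frobenius norm at most $n^{-1/2}$, and operator norm at most $n^{-1}$. The unit sphere has a $1/4$-net of size at most $9^{|U|}$, and $\|\Xi_U\|_{\op}$ is at most twice the maximum of $|v^\top\Xi_Uv|$ over the net. Apply Theorem \ref{thm:conc} with $u=|U|\log9+5\Lambda\lesssim nr^d$. Typically, $\|\Xi_U\|_{\op}\lesssim r^{d/2}$ for all such $U$.

Each block of $\Xi'$ is zero or a submatrix of some $\Xi_U$, and each block row or column has $O(1)$ nonzero blocks. Hence $\|\Xi'\|_{\op}\lesssim r^{d/2}$. On the other hand, \eqref{eq:stage} gives $r^2t\gtrsim nr^{d+2}\ge Kr\ge Kr^{d/2}$. So $2\|\Xi'\|_{\op}\le r^2t$ for large $K$.

Every $P\in\cP$ is supported on pairs in adjacent cells. Also $\tr\Xi'=0$, and $P+\nu(P)\mathrm{Id}$ is positive semidefinite with trace $n\nu(P)$. Therefore
\[
|\zeta(P)|=\frac2n\Big|\tr\big((P+\nu(P)\mathrm{Id})\,\Xi'\big)\Big|\le2\nu(P)\|\Xi'\|_{\op}\le\pi(P).\qedhere
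\]
\end{proof}

\subsubsection{Handling Few Witnesses}

The next construction does not use stages, and its outer radius does not depend on $\kappa$.

\begin{proposition}\label{prop:few}
Let $r=\sqrt\kappa\,\eps$. Let $Z,T$ be disjoint index sets with $|Z|\ge Kr^{-4}\Lambda$ and $|T|\ge Kr^{-d}\Lambda$, where $K$ does not depend on $\kappa$. From the observations between $Z$ and $T$, one can typically compute an $(r,80C^2\eps)$-sensor on $T$ in time $O(N^3\log\log N)$.
\end{proposition}

\begin{proof}
Put $\gamma=Cr$ and $G_{ij}=\langle Y_i,Y_j\rangle_Z$. For distinct $i,j\in T$, the difference $G_{ij}-\langle f_i,f_j\rangle_Z$ is the sum of two linear forms in the noise and a quadratic form with zero diagonal. By Theorem \ref{thm:conc}, these differences are typically all $O(\sqrt{\Lambda/|Z|})$, hence at most $\gamma^2/4$ in absolute value. By Lemma \ref{lem:sample}, we may also assume that \eqref{eq:witness} holds for $U=Z$ and that every $r$-cell contains at least three indices of $T$.

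Call a symmetric relation on $T$ \emph{$\beta$-good} if
\[
\|f_i-f_j\|_Z\le\gamma\ \Longrightarrow\ i\sim j\ \Longrightarrow\ \|f_i-f_j\|_Z\le\beta .
\]
The complete relation is $C$-good. Given a $\beta$-good relation with $\beta\ge\gamma$, form a new one as follows. Keep the diagonal, and keep a related pair $i\ne j$ exactly when
\[
G_{iu}-G_{ju}-G_{iv}+G_{jv}\le4\gamma\beta\qquad\text{for all }u\sim i,\ v\sim j\text{ with }u,v\notin\{i,j\}.
\]
The left side is within $\gamma^2$ of $\langle f_i-f_j,f_u-f_v\rangle_Z$.

Let $s=\|f_i-f_j\|_Z\le\beta$. If $s\le\gamma$, this inner product is at most $\gamma(2\beta+\gamma)\le3\gamma\beta$, so the pair is kept. Conversely, suppose that the pair is kept. Choose $u,v\notin\{i,j\}$ in the cells of $i,j$ respectively. The inner product is then at least $s^2-2\gamma s$, so $s^2\le7\gamma\beta$. Thus the new relation is $\sqrt{7\gamma\beta}$-good.

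Each round halves $\log(\beta/(7\gamma))$. It costs $O(N^3)$, since the maximizations over $u$ and $v$ separate. After $O(\log\log N)$ rounds we have $\beta\le14\gamma$. By \eqref{eq:witness}, related pairs then satisfy $\rho_{ij}^2\le(16+32\cdot196\,C^4)\eps^2\le(80C^2\eps)^2$.
\end{proof}

\subsection{Obtaining Expected Noisy Distances}

\begin{proposition}\label{prop:average}
Let $r\le\eps\le R$, and suppose that every $r$-cell contains at least $\sqrt\Lambda/\eps$ indices of $T$. Suppose that an $(r,R)$-sensor on $T$ has been computed without the observations inside $T$. In time $O(N^2)$ one can compute numbers $A_{ij}=A_{ji}$ such that typically
\[
|A_{ij}-F(\rho_{ij})|\lesssim R\qquad\text{for all }i,j\in T .
\]
\end{proposition}

\begin{proof}
Each cluster $\cC(i)=\{j\in T:j\sim i\}$ has at least $\sqrt\Lambda/\eps$ elements. Greedily select a maximal family of pairwise disjoint clusters. For each $i$, choose a selected cluster $\cC^*(i)$ that meets $\cC(i)$. Every point of $\cC^*(i)$ is within $3R$ of $x_i$.

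Let $A_{ij}$ be the average of $Y_{uv}$ over the unordered pairs $\{u,v\}$ with $u\in\cC^*(i)$, $v\in\cC^*(j)$ and $u\ne v$. Given the sample and the sensor, this is an average of at least $\Lambda/(4\eps^2)$ independent variables. Each has mean within $6CR$ of $F(\rho_{ij})$. By Theorem \ref{thm:conc}, typically every such average is within $O(\eps)$ of its mean. The selected clusters are disjoint, so each observation enters at most one of the distinct averages. This gives the runtime.
\end{proof}

\subsection{Recovering True Distances using a Ruler}

\begin{proposition}\label{prop:ruler}
Let $\eta\ge\eps$, and suppose that every point of $\M$ is within $\eta$ of some $x_i$ with $i\in T$. Let $a$ be a symmetric function on $T\times T$ with $|a(i,j)-\rho_{ij}|\le\eta$. Using only $\eps$ and comparisons between values of $a$, one can recover all $\rho_{ij}$, $i,j\in T$, to error $21\eta$ in time $O(N/\eps+N^2\log\eps^{-1})$.
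\end{proposition}

\begin{proof}
For a pair $e=(i,j)$, write $|e|=\rho_{ij}$. Let $(p,q)$ maximize $a$. Some pair has length at least $1-2\eta$, so $1-4\eta\le\rho_{pq}\le1$. We define two operations on pairs.

\emph{Halving.} Given $e=(i,j)$, let $z\in T$ minimize $\max\{a(i,z),a(z,j)\}$, and put $\half(e)=(i,z)$. Comparison with a sample point within $\eta$ of a midpoint gives $\rho_{iz},\rho_{zj}\le|e|/2+3\eta$. Since $\rho_{iz}+\rho_{zj}\ge|e|$,
\begin{equation}\label{eq:half}
\big||\half(e)|-|e|/2\big|\le3\eta .
\end{equation}

\emph{Complementing.} Call $z\in T$ eligible if $z=p$ or $a(p,z)\le a(e)$. Let $z$ minimize $a(z,q)$ among eligible indices, and put $\comp(e)=(z,q)$. Eligibility gives $\rho_{pz}\le|e|+2\eta$, so $\rho_{zq}\ge1-|e|-6\eta$.

For the reverse bound, we find an eligible $z^*$ with $\rho_{z^*q}\le1-|e|+4\eta$. If $|e|<3\eta$, take $z^*=p$. Otherwise, follow a geodesic from $x_p$ to $x_q$ for length $\min\{|e|-3\eta,\rho_{pq}\}$, and take $x_{z^*}$ within $\eta$ of the point reached. This index is eligible because $a(p,z^*)\le|e|-\eta\le a(e)$. Minimality gives $\rho_{zq}\le\rho_{z^*q}+2\eta$, and so
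\begin{equation}\label{eq:comp}
\big||\comp(e)|-(1-|e|)\big|\le6\eta .
\end{equation}

\emph{The ruler.} Let $h\in(\eps/2,\eps]$ be a power of $2$. Put $e_1=(p,q)$. For multiples $\tau\in(0,1)$ of $h$, define by induction on the denominator of $\tau$
\[
e_\tau=\begin{cases}\half(e_{2\tau}),&\tau\le1/2,\\ \comp(\half(e_{2-2\tau})),&\tau>1/2.\end{cases}
\]
By \eqref{eq:half} and \eqref{eq:comp}, each step halves the previous error and adds at most $9\eta$. Hence $\big||e_\tau|-\tau\big|\le18\eta$ for all $\tau$.

Given $i,j$, output the largest $\tau$ with $a(e_\tau)\le a(i,j)$, or $\tau=0$ if there is none. Then $\rho_{ij}\ge\tau-20\eta$. If $\tau<1$, then $a(i,j)<a(e_{\tau+h})$, so $\rho_{ij}\le\tau+h+20\eta$. If $\tau=1$, this bound is trivial.

Each of the $1/h$ pairs $e_\tau$ costs $O(N)$ to construct. Each output is found by binary search in the nondecreasing sequence $\tau\mapsto\min_{\tau'\ge\tau}a(e_{\tau'})$.
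\end{proof}

\subsection{Proofs of Theorems \ref{thm:main}, \ref{thm:time} and \ref{thm:kappa}}

Split the indices into three nearly equal parts, and run the algorithm three times, reserving a different part each time. Every pair of indices avoids one of the parts. It therefore suffices to estimate the distances within the unreserved set $T$ of one run.

In each case below we build an $(r,R)$-sensor on $T$ without the observations inside $T$, with $r\le\eps\le R$. In each case the sample size hypothesis and Lemma \ref{lem:sample} ensure that every $r$-cell contains at least $m(|T|,r)\ge\sqrt\Lambda/\eps$ indices of $T$. Proposition \ref{prop:average} then supplies the numbers $A_{ij}$.

Extend $F$ to an increasing $C$-bilipschitz bijection of $\R$, and put $a(i,j)=F^{-1}(A_{ij})$. Then $|a(i,j)-\rho_{ij}|\lesssim R$. The values of $a$ can be compared without knowing $F$, because they are ordered in the same way as the $A_{ij}$. Proposition \ref{prop:ruler} recovers the distances in $T$ to error $O(R)$. These steps take time $O(N^2\log N)$, and it remains only to build the sensors.

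\begin{proof}[Proof of Theorem \ref{thm:main}]
Use one stage, with $r=\eps$, $I=T$, and reserved sets $W,Z$ of size $\lfloor N/6\rfloor$. Minimize $S$ over the family of Lemma \ref{lem:cycles}. Propositions \ref{prop:select} and \ref{prop:transfer} give an $(\eps,\Gamma\eps)$-sensor on $T$, and $\Gamma\eps=O(\eps/\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}(a)]
Use the same stage. The additional hypothesis gives $t_0=1$. We must therefore minimize
\[
S(P_\sigma)=\frac1n\sum_{z\in Z}\|Y_z-Y_{\sigma z}\|_W^2
\]
over permutations without fixed points, which is an assignment problem. Replace each cost by an integer multiple of $\eps^2/4$ that is within $\eps^2/2$ of it. An exact solution of the rounded problem is within $\eps^2$ of optimal, as Proposition \ref{prop:select} permits.

Typically $|Y_{ij}|\lesssim\sqrt\Lambda$ for all pairs, so the rescaled costs are integers bounded by a polynomial in $N$. Minimum-cost flow on $k$ edges with polynomially bounded integer data can be solved in time $k^{1+o(1)}$ \cite{CKL22,vdB23}. The assignment thus takes time $N^{2+o(1)}$.

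The costs and the $D_{ij}$ are read off from the arrays $\langle Y_z,Y_{z'}\rangle_W$ and $\langle Y_i,P_\sigma Y_j\rangle_Z$. The vectors $P_\sigma Y_j$ take time $O(N^2)$ in total, since $P_\sigma$ has at most two nonzero entries in each row. Each array is then one matrix product, which takes $O(N^{2.38})$ operations \cite{CW90}.

Now let $d\ge12$ and $\theta\ge1/N$. It suffices to know both arrays to accuracy $\eps^2/20$. Each entry is an average of $n$ terms of size $O(\Lambda)$. By Hoeffding's inequality, $s=O(\eps^{-4}\Lambda^3)$ coordinates drawn uniformly with replacement typically give this accuracy for all entries. Since $N\ge\eps^{-13}$ and $\Lambda\le2\log N$, we have $s\le N^{4/13+o(1)}$. An $N\times N^{0.31}$ matrix can be multiplied by an $N^{0.31}\times N$ matrix in $N^{2+o(1)}$ operations \cite{LGU18}, and $4/13<0.31$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}(b)]
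Put $r_j=2^j\eps$ for $0\le j\le\ell$, where $r_\ell\in[1/2,1)$. Choose pairwise disjoint reserved sets $W_j,Z_j$ of size $n_j=\lfloor2^{-j}N/13\rfloor$. Their total size is at most $4N/13$, so they fit in the reserved part. Since $r_j^{-d}\le2^{-j}\eps^{-d}$, condition \eqref{eq:stage} holds at every scale. Put $Z_{-1}=T$.

The complete relation is a $(2r_\ell,2\Gamma r_\ell)$-sensor on $Z_\ell$. For $j=\ell,\dots,0$, run the stage with scale $r_j$ and $(W,Z,I)=(W_j,Z_j,Z_{j-1})$, using the family of Lemma \ref{lem:convex}. No observation between $Z_j$ and $Z_{j-1}$ is used before the matrix of this stage is chosen. So Propositions \ref{prop:select} and \ref{prop:transfer} give an $(r_j,\Gamma r_j)$-sensor on $Z_{j-1}$, which is the input the next stage requires. The last stage gives an $(\eps,\Gamma\eps)$-sensor on $T$.

Each stage minimizes the convex function $S+\pi$ over an explicit bounded polytope, to accuracy $r_j^2$. The ellipsoid method does this in polynomial time \cite{GLS88}.
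\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kappa}]
Let $Z$ be the reserved part and $r=\sqrt\kappa\,\eps$. The hypothesis reads $N\ge K(r^{-d}\eps^{-1}\sqrt\Lambda+r^{-d}\Lambda+r^{-4}\Lambda)$. Proposition \ref{prop:few} gives an $(r,80C^2\eps)$-sensor on $T$ in the stated time.
\end{proof}

\section{Lower Bound}\label{sec:lower}

Let $N$ be as in Theorem \ref{thm:lower}. Put
\[
k=\lfloor d\rfloor\ge2,\qquad\delta=\max\{8\eps,(100/N)^{1/d}\}\le\tfrac1{100},\qquad J=\lfloor1/\delta\rfloor,\qquad m=N\delta^d\ge100 .
\]

\subsection{A Torus with Fins}

Let $\T=(\R/2\mathbb Z)^k$ with the sup metric, written $|u-v|$. It is geodesic and has diameter $1$. For $1\le j\le J$, put
\[
S_j=\{2j\delta\}\times[0,\delta]^{k-1}\subset\T,\qquad\Phi_j=S_j\times(0,\delta].
\]
Distinct sets $S_j$ are at distance at least $2\delta$. Let $\M$ be the union of the \emph{base} $\T\times\{0\}$ and the \emph{fins} $\Phi_j$. Let $\mu$ give mass $\delta^d$, spread uniformly, to each fin. The remaining mass, which is at least $1/2$, is spread uniformly on the base.

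Fix $\lambda\in\{1,2\}^J$. For $x=(u,h)$ and $y=(v,h')$, define
\[
\rho_\lambda(x,y)=\begin{cases}\min\{|u-v|+h+h',\ \lambda_j|u-v|+|h-h'|\},&x,y\in\Phi_j,\\ |u-v|+h+h',&\text{if no fin contains both.}\end{cases}
\]

\begin{lemma}\label{lem:fins}
Each $\rho_\lambda$ is a geodesic metric, and its diameter $\Delta\in[1,1+2\delta]$ does not depend on $\lambda$. The space $(\M,\rho_\lambda/\Delta,\mu)$ satisfies (A1), (A2) and, for integer $d$, (A3), in the forms stated in Theorem \ref{thm:lower}.
\end{lemma}

\begin{proof}
Measure paths by $|du|$ in the base and by $\lambda_j|du|+|dh|$ in $\Phi_j$. A path from $x$ to $y$ that meets the base has length at least $|u-v|+h+h'$. This is attained by descending, crossing the base and ascending. A path that avoids the base stays in one fin and has length at least $\lambda_j|u-v|+|h-h'|$. This is attained by a segment. So $\rho_\lambda$ is the induced length metric, and shortest paths exist.

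Only distances within a fin depend on $\lambda$, and these are at most $3\delta<1$. This proves the claim about $\Delta$. Dividing the metric by $\Delta\ge1$ preserves (A1) and the all-pairs form of (A2), so we check these for $\rho_\lambda$.

\emph{(A1).} If $x$ is in the base or $r\ge2\delta$, then $B(x,r)$ contains a base ball of radius $r/2$. Its mass is at least $\frac12(r/2)^k\ge(r/4)^d$. Otherwise $B(x,r)$ contains a $k$-dimensional cube of side $r/4$ in the fin of $x$. Its mass is $\delta^d(r/(4\delta))^k\ge(r/4)^d$.

\emph{(A2).} Assume $h\ge h'$, and put $s=|u-v|$. We have
\begin{equation}\label{eq:compare}
\rho_\lambda(x,y)\le2(s+h-h').
\end{equation}
This is immediate unless $x,y$ lie in different fins, and in that case $h+h'\le2\delta\le s$. For a base point $z=(w,0)$,
\[
\rho_\lambda(x,z)-\rho_\lambda(y,z)=h-h'+|u-w|-|v-w| .
\]
By \eqref{eq:compare}, $z$ is a witness whenever $|u-w|-|v-w|\ge s/2$.

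If $s\ge1/4$, this holds for all $w$ within $1/16$ of $v$. If $s<1/4$, choose a coordinate in which $u$ and $v$ differ by $s$. Let $w_0$ be obtained from $v$ by moving this coordinate a further $1/2$ away from $u$. For $w$ within $1/16$ of $w_0$, the distance $|v-w|$ is attained in this coordinate, and $|u-w|\ge|v-w|+s$. In both cases the witnesses have mass at least $16^{-k}/2\ge16^{-d}/2$.

\emph{(A3).} Let $d=k$. A $\rho_\lambda$-ball of radius $r$ has mass at most $r^d$ in the base. It meets at most $1+r/\delta$ fins, each in mass at most $\min\{\delta,2r\}^d$. Its total mass is therefore at most $3(2r)^d$. Since $\Delta\le2$, (A3) holds with $c'=3\cdot4^d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Choose $\lambda$ uniformly from $\{1,2\}^J$, and use the metric $\rho_\lambda/\Delta$. It suffices to show that the failure probability, averaged over $\lambda$, exceeds $\theta$. We may reveal the sample points to the estimator. Their law does not depend on $\lambda$.

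\emph{Reduction to testing.} Let $\Phi_j^-$ be the part of $\Phi_j$ where $h\ge\delta/2$ and $u_2\le\delta/4$. Let $\Phi_j^+$ be the part where $h\ge\delta/2$ and $u_2\ge3\delta/4$. Each has mass $\delta^d/8$. For $x\in\Phi_j^-$ and $y\in\Phi_j^+$ we have $\delta/2\le|u-v|\le\delta\le2\min\{h,h'\}$, so
\[
\rho_\lambda(x,y)=\lambda_j|u-v|+|h-h'| .
\]
The two possible values of $\rho_\lambda(x,y)/\Delta$ differ by more than $\delta/4\ge2\eps$. Thus, if both $\Phi_j^-$ and $\Phi_j^+$ contain sample points, an estimate with error at most $\eps$ determines $\lambda_j$.

Condition on the sample, and let $n_j$ be the number of points in $\Phi_j$. The value of $\lambda_j$ affects only the $\binom{n_j}2$ observations inside $\Phi_j$, and it moves each mean by at most $\delta$. The Kullback--Leibler divergence between the two laws of these observations is therefore at most $n_j^2\delta^2/4$. Any test between two equally likely laws at divergence $D$ errs with probability at least $e^{-D}/4$ \cite[Lemma 2.6]{Tsy09}. So any guess of $\lambda_j$ is wrong with probability at least
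\begin{equation}\label{eq:test}
\tfrac14\exp(-n_j^2\delta^2/4).
\end{equation}
Given all the data, the $\lambda_j$ are independent, and the posterior of $\lambda_j$ depends only on the observations inside $\Phi_j$. These groups of observations are themselves independent given the sample. The best probability of guessing several $\lambda_j$ correctly is thus the product of the best individual probabilities.

\emph{Many fins.} Call a fin \emph{useful} if both $\Phi_j^\pm$ contain sample points and $n_j\le2m$. By Chebyshev's inequality, a given fin is useful with probability at least $1-2e^{-m/8}-1/m\ge0.9$. Let $J'\le J$ be the number of useful fins, and put $p=\frac14e^{-m^2\delta^2}$. By \eqref{eq:test} and concavity,
\begin{equation}\label{eq:many}
\Pr(\text{failure})\ge\E\big[1-e^{-pJ'}\big]\ge\frac{\E J'}J\big(1-e^{-pJ}\big)\ge0.9\big(1-e^{-pJ}\big).
\end{equation}
Since $\theta\le1/2$, the right side exceeds $\theta$ whenever $pJ\ge4\theta$.

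\emph{One nearly empty fin.} The probability that $\Phi_1$ contains exactly two sample points, one in each of $\Phi_1^\pm$, is
\[
N(N-1)(\delta^d/8)^2(1-\delta^d)^{N-2}\ge\frac{m^2}{128}e^{-2m}.
\]
On this event the bound \eqref{eq:test} is at least $1/5$. As $m\ge100$,
\begin{equation}\label{eq:one}
\Pr(\text{failure})>e^{-2m}.
\end{equation}

\emph{Conclusion.} If $\delta>8\eps$, then $m=100$. Hence $p\ge1/(4e)$ and $J\ge100$, and \eqref{eq:many} finishes the proof. Otherwise $\delta=8\eps$, and $N\le8^{-d-2}N_*$ gives
\[
m\le\tfrac1{64}\big(\eps^{-1}\sqrt L+L\big).
\]
If $L\le\eps^{-2}$, then $m\delta\le\sqrt L/4$, so $p\ge\frac14\sqrt{\eps\theta}$. Since $J\ge1/(16\eps)$, we get $pJ\ge\frac1{64}\sqrt{\theta/\eps}\ge4\theta$, and \eqref{eq:many} applies again. If $L>\eps^{-2}$, then $m\le L/32$ and $\log(1/\theta)\ge L/2$. Hence $e^{-2m}\ge\theta$, and \eqref{eq:one} applies. \qed

\section{Conclusion and Discussion}\label{sec:end}

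For $d\ge2$ and constant $\kappa$, the sample complexity in the model of \cite[Theorem 1.1]{FMR25} is of order $\eps^{-d-1}\sqrt L+\eps^{-d}L$. The lower bound holds even when $F$, the noise law and the coordinates of the sample points are known. In the worst case, then, not knowing any of these costs only a constant factor in the number of samples.

\subsection{Open Questions}
\begin{enumerate}
\item For $2\le d\le3$, can the optimal sample size be reached in polynomial time without (A3)? Theorem \ref{thm:time}(a) needs $\eps^{-4}L$ points, which for $d=3$ is within a factor $\sqrt L$ of optimal.
\item What is the sharp dependence on $\kappa$? The exponent of $1/\eps$ should move from $d+1$ at constant $\kappa$ to the value $d+2$ of \cite{HJM26b} at $\kappa\asymp\eps^d$.
\item What is the sample complexity for $1\le d<2$, and in the missing-data and observer-region models of \cite{FMR25}?
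\end{enumerate}

\end{document}
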